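# THE OPTIMAL COST OF ADAPTIVE STOCHASTIC APPROXIMATION UNDER A GENERAL ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Responses $y=M(x)+\varepsilon$ are observed at sequentially chosen levels, at a cost $\sum_1^n(x_i-\theta)^2$, where $\theta$ is the root of $M$. Lai and Robbins attained the cost $(\sigma^2/\beta^2)\log n$ without knowing the slope $\beta=M'(\theta)$. We determine the optimal first order cost for every known error law with a finite moment of some positive order. Under their conditions on $M$, the cost can be made almost surely equivalent to $\beta^{-2}\sum_{m\le n}v_m$, where $v_m$ is the variance of the Pitman estimator from $m$ errors, and bounded if this series converges. If it diverges, then for almost every $\theta$ no design does better, even when $M$ is linear with known slope. For an unknown law with mean zero and finite variance, a single design retains the Lai–Robbins constant, and replaces $\sigma^2$ by the reciprocal Fisher information whenever the law is symmetric. Among symmetric laws with a finite $p$th moment, $p\ge2$, whose smoothed information grows subpolynomially, ignorance of the law multiplies the cost by exactly $3/2+1/p$ in the worst case.

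*Key words and phrases.* Adaptive design, stochastic approximation, cumulative cost, Pitman estimator, Fisher information, nonregular errors.

## 1. Introduction

Consider the model

$$y_i=M(x_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$

in which $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with distribution $F$. Throughout, $M$ is a Borel function satisfying the conditions of Lai and Robbins [8]:

$$M(\theta)=0,\qquad M'(\theta)=\beta>0;\tag{1.2}$$

$$\inf_{\delta\le|x-\theta|\le1/\delta}(x-\theta)M(x)>0\quad\text{for }0<\delta<1;\tag{1.3}$$

$$\sup_x|M(x)|/(1+|x|)<\infty.\tag{1.4}$$

A *design* chooses $x_i$ from the earlier responses and, possibly, an independent randomization. Its *cost* is $C_n=\sum_1^n(x_i-\theta)^2$.

Suppose that the errors have mean zero and variance $\sigma^2$. The main result of [8] (Theorems 1, 4, 7 and 8 there) provides designs and estimates $\hat\theta_n$ for which

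$$n^{1/2}(\hat\theta_n-\theta)\to_{\mathcal L}N(0,\tau^2/\beta^2),\tag{1.5}$$

$$\limsup\,(n/2\log\log n)^{1/2}|\hat\theta_n-\theta|=\tau/\beta\quad\text{a.s.},\tag{1.6}$$

$$C_n/\log n\to\tau^2/\beta^2\quad\text{a.s.},\tag{1.7}$$

with $\tau=\sigma$. Given a little more smoothness of $M$, these designs need not know $\beta$. Later work treated least squares slopes [9], iterated least squares [10], several dimensions [17] and self-tuning regulators with unknown gain [11]. The logarithmic laws in this line of work are governed by the error variance.

For estimating $\theta$, the variance is known not to be the right constant. Let $I$ be the Fisher information of $F$ for location, with $I=\infty$ unless $F$ has an absolutely continuous density. For regular symmetric densities of finite information, Anbar [2] and Abdelhamid [1] obtained (1.5) with $\tau^2=1/I$ by transforming the responses, and Fabian [4] did so without knowing the density. Those results concern the limit distribution of the estimate. We ask for the smallest possible cost, and we impose no regularity on $F$.

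Call a statistic *equivariant* if adding a constant to all observations adds that constant to the statistic. Assume that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. For all $m$ from some $m_0$ on, there is an equivariant statistic $T_m$ of $m$ observations that minimizes $ET_m^2(\varepsilon_1,\dots,\varepsilon_m)$. This is the Pitman estimator. Put

$$v_m=ET_m^2,\qquad \Lambda_n=\sum_{m=m_0}^nv_m .$$

For nondecreasing $b_n$, we write $a_n\approx b_n$ if $a_n=(1+o(1))b_n+O(1)$, and $a_n\preceq b_n$ if $a_n\le(1+o(1))b_n+O(1)$.

**THEOREM 1.** *Assume that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. There is a design, depending only on $F$, such that for every $M$ satisfying (1.2)–(1.4),*

$$\beta^2C_n\approx\Lambda_n\quad\text{a.s.}$$

*In particular, the total cost is finite a.s. if $\Lambda_\infty<\infty$. Moreover, (1.5)–(1.7) hold with $\tau^2=1/I$.*

**THEOREM 2.** *Assume that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$, that $\Lambda_\infty=\infty$, and that $M(x)=\beta(x-\theta)$. For any design, which may depend on both $F$ and $\beta$, and for Lebesgue almost every $\theta$,*

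$$\liminf\beta^2C_n/\Lambda_n\ge1\quad\text{a.s.}$$

An exceptional set is needed, since a design may stay at one fixed level forever. Together the theorems show that neither the unknown slope nor the nonlinearity of $M$ costs anything to first order. Since $1/I\le\sigma^2$, with equality only for normal errors, the constant of [8] is optimal for no other known law. Laplace errors halve it, and standard Cauchy errors give $C_n\sim2\beta^{-2}\log n$. When $I=\infty$ the order of the cost changes. For example, uniform errors have $v_m=O(m^{-2})$ and hence finite total cost.

Now let $F$ be unknown. Write $I(s)$ for the Fisher information of $F*N(0,s^2)$, and put

$$\Gamma(n)=2\int_{n^{-1/2}}^1\frac{ds}{sI(s)}.$$

**THEOREM 3.** *Let $2\le p<\infty$. There is a design, depending only on $p$, with the following properties for every $M$ satisfying (1.2)–(1.4) and every $F$ with $E\varepsilon=0$ and $0<E|\varepsilon|^p<\infty$.*

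(i) *Relations (1.5)–(1.7) hold, with $\tau^2=1/I$ if $F$ is symmetric and $\tau^2=\sigma^2$ otherwise.*

(ii) *If $F$ is symmetric, then $\beta^2C_n\preceq(3/2+1/p)\Gamma(n)$ a.s.*

For $p=2$ this theorem assumes no more than [8] does. Its constant is never larger, and is strictly smaller for every symmetric nonnormal law. To compare (ii) with the optimal cost we use the growth condition

$$\log I(s)=o(\log(1/s))\quad\text{as }s\to0.\tag{1.8}$$

**THEOREM 4.** (i) *If $F$ has finite variance and satisfies (1.8), then $\Lambda_n\approx\Gamma(n)$.*

(ii) *Let $2\le p<\infty$ and $c<3/2+1/p$. For every design there are a number $\theta$ and a symmetric $F$, with a finite $p$th moment, satisfying (1.8) and $\Lambda_\infty=\infty$, such that for $M(x)=x-\theta$,*

$$P(\limsup C_n/\Lambda_n>c)>0 .$$

Thus, for symmetric laws satisfying (1.8), the worst-case factor for not knowing $F$ is exactly $3/2+1/p$. The factor is $1$ when $I<\infty$. We do not compare $\Gamma$ with $\Lambda$ when (1.8) fails.

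As an example, take the triangular density $(1-|x|)_+$. Each end of the support contributes $\log(1/s)+O(1)$ to $I(s)$, so the optimal cost is $\beta^{-2}\log\log n$. For uniform errors $I(s)$ is of order $1/s$, so the total cost is finite even when $F$ is unknown.

Our tools come partly from location estimation. The estimator behind Theorem 3 is a version of the one-step estimator of Stone [14]. Finite-sample bounds in terms of $I(s)$ are due to Gupta, Lee, Price and Valiant [6] for known $F$, and to Gupta, Lee and Price [5] for unknown symmetric $F$, with $s$ of order $m^{-1/13}$ for $m$ observations. Rates of adaptive estimation under shape constraints are studied in [3] and [16]. Theorem 2 is in the spirit of Rissanen's lower bounds for almost every parameter [13].

Section 2 gives a general design that turns equivariant statistics into a root-finding scheme. Theorems 1 and 2 are proved in Section 3, Theorem 3 in Section 4, and Theorem 4 in Section 5. The letter $K$ denotes constants that may change from line to line, and $Z$ denotes an independent standard normal variable.

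## 2. Stochastic approximation with grouped observations

If $m$ responses are taken at one level $x$, an equivariant statistic $U_m$ of them equals $M(x)+U_m(\varepsilon_1,\dots,\varepsilon_m)$ exactly. This is why no smoothness of $F$ will be needed. Moments of $U_m$ always refer to its value at the errors.

Put

$$m_k=\lceil k^{\log k}\rceil,\qquad N_k=\sum_{j\le k}m_j,\qquad\gamma_k=m_k/N_k,\qquad r_j=2^{2^j}.$$

Then

$$\gamma_k\sim\frac{2\log k}{k}\sim\log\frac{m_{k+1}}{m_k},\qquad\log N_k\sim\log m_k\sim\log^2k.\tag{2.1}$$

Given equivariant statistics $U_m$, the design starts at $t_1=0$ and proceeds as follows.

*Stage $k$.* Take $m_k$ responses at $t_k$, let $Y_k$ be their statistic, and set

$$t_{k+1}=t_k-\gamma_kY_k/b_k .$$

*Probe $j$.* Just before stage $k=r_j$, take $j^2$ groups of $r_j$ responses at $t_k$. Let $R_j$ be the range of their $j^2$ statistics, and let $Y'$ be the first of these statistics. Put $a_j=jR_j+1/r_j$. Take one more group of $r_j$ responses at $t_k+a_j$, with statistic $Y''$. Let $\hat b_j$ be the point of $[1/j,j]$ nearest to $(Y''-Y')/a_j$.

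The slope used at stage $k$ is $b_k=k^{-1}\sum_{i\le k}\hat b_{j(i)}$, where $j(i)$ counts the probes made before stage $i$ and $\hat b_0=1$. The probes are a sparse, self-scaling form of the paired observations of Venter [15]. During stage $k$, and during any probe just before it, we put $\hat\theta_n=t_k$. So $\hat\theta_n=x_n$ except at a set of times of density zero.

**THEOREM 5.** *Let $U_m$ be equivariant statistics, let $\ell\ge0$ be nonincreasing, and put $A_n=\sum_{m\le n}\ell(m)/m$. Assume that $EU_m=0$ and $mEU_m^2\le\ell(m)$ for large $m$, and that $mEU_m^2\to\tau^2$. Assume also that either $U_m$ is the sample mean or*

$$m^2EU_m^4=O(\log^8m).\tag{2.2}$$

*Run the design with any equivariant statistics $U_m'$ such that $P(U_m'\ne U_m)=O(1/m)$. Then (1.5)–(1.7) hold, and $\beta^2C_n\preceq A_n$ a.s. If $mEU_m^2=\ell(m)$ for large $m$, then $\beta^2C_n\approx A_n$ a.s.*

We need a standard fact.

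**LEMMA 1.** *Let $X_n$ be nondecreasing random variables, and let $a_n\uparrow\infty$ have bounded increments. If $P(X_n<(1-\epsilon)a_n)=O(a_n^{-1/2})$ for every $\epsilon>0$, then $\liminf X_n/a_n\ge1$ a.s. The corresponding statement holds for upper deviations.*

PROOF. Apply the Borel–Cantelli lemma along the first indices $n$ with $a_n\ge j^3$, $j=1,2,\dots$, and use monotonicity between them. ∎

PROOF OF THEOREM 5. Almost surely $U'$ and $U$ agree on all but finitely many groups, so we may compute with $U$. Let $\eta_k$ be its value at the errors of stage $k$. For the finitely many $k$ not covered by the moment assumptions, put $\eta_k=0$. The $\eta_k$ are independent, and $Y_k=M(t_k)+\eta_k$ for large $k$. Order symbols involving random quantities are meant almost surely.

*Step 1: a preliminary rate.* Write $e_k=t_k-\theta$ and $M(t_k)=\beta_ke_k$, with $\beta_k=\beta$ if $e_k=0$. By (1.2)–(1.4), the $\beta_k$ are positive and bounded. Put $g_k=\gamma_k/b_k$. Since $b_k$ and $1/b_k$ are $O(\log\log k)$, we have $g_k\to0$ and $kg_k\to\infty$. Chebyshev's inequality and the Borel–Cantelli lemma give $|\eta_k|\le k^{-3}$ eventually. Hence, for large $k$,

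$$|e_{k+1}|\le(1-g_k\beta_k)|e_k|+k^{-3}.$$

It follows that $|e_k|$ converges and that $\sum g_k\beta_k|e_k|<\infty$. By (1.3) the limit is zero, and so $\beta_k\to\beta$. Eventually $g_k\beta_k\ge2/k$, which gives $(k+1)|e_{k+1}|\le k|e_k|+2k^{-2}$. Thus $e_k=O(1/k)$.

*Step 2: the probes.* The noise terms of the $j^2+1$ statistics in probe $j$ are i.i.d. The last of them lies outside the range of the others with probability at most $2/(j^2+1)$. So the noise in $Y''-Y'$ is eventually at most $R_j\le a_j/j$ in absolute value. Also $r_jER_j^2\le4j^2\ell(r_j)$ for large $j$, whence

$$r_jEa_j^2\le8j^4\ell(r_j)+2/r_j.\tag{2.3}$$

In particular $a_j\to0$. By Step 1, $e_{r_j}=O(a_j)$. Differentiability at $\theta$ now gives $\hat b_j\to\beta$, and therefore

$$b_k\to\beta,\qquad b_k-b_{k-1}=o(1/k)=o(\gamma_k).\tag{2.4}$$

Probe $j$ costs at most $O(j^2/r_j)+2r_ja_j^2$. By (2.3), the series $\sum r_ja_j^2/\{j^6\ell(r_j)+r_j^{-1/2}\}$ converges a.s. Moreover $2^j\ell(r_j)\le K(A_{r_j}-A_{r_{j-1}})$. Hence the probes begun by time $n$ cost $o(A_n)+O(1)$ in all.

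*Step 3: comparison with a weighted mean.* Put

$$S_k=\sum_{j\le k}m_j\eta_j,\qquad\bar\eta_k=S_k/N_k,\qquad D_k=e_{k+1}+\bar\eta_k/b_k .$$

Since $\bar\eta_k=(1-\gamma_k)\bar\eta_{k-1}+\gamma_k\eta_k$, for large $k$ we have

$$D_k=(1-g_k\beta_k)D_{k-1}+\Big\{\frac{1-\gamma_k}{b_k}-\frac{1-g_k\beta_k}{b_{k-1}}\Big\}\bar\eta_{k-1}.$$

By (2.4), the expression in braces is $o(\gamma_k)$, and $g_k\beta_k\sim\gamma_k$. Let $d_k=N_kD_k^2$ and $z_k=N_k\bar\eta_k^2$. As $N_{k-1}/N_k=1-\gamma_k$, we obtain $d_k^{1/2}\le(1-\gamma_k/3)d_{k-1}^{1/2}+o(\gamma_k)z_{k-1}^{1/2}$. By convexity,

$$d_k\le(1-\gamma_k/3)d_{k-1}+o(\gamma_k)z_{k-1}.\tag{2.5}$$

Let $X_k=\sum_{j=2}^km_j\bar\eta_{j-1}^2$. Summing (2.5) gives $\sum_{j=2}^km_jD_{j-1}^2=o(X_k)+O(1)$. By Minkowski's inequality,

$$\beta^2\sum_{j\le k}m_je_j^2\approx X_k.\tag{2.6}$$

*Step 4: a strong law.* We claim that

$$X_k\approx V_k:=\sum_{j\le k}\gamma_jm_jE\eta_j^2\quad\text{a.s.}\tag{2.7}$$

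Write $X_k=\sum_{j<k}w_jS_j^2$, where $w_j=m_{j+1}/N_j^2\sim N_j^{-1}-N_{j+1}^{-1}$. Since $ES_k^2=O(N_k)$, interchanging the order of summation gives $EX_k\approx V_k$.

Assume (2.2). For $i\le j$,

$$\operatorname{Cov}(S_i^2,S_j^2)=\operatorname{Var}S_i^2\le3(ES_i^2)^2+\sum_{l\le i}m_l^4E\eta_l^4\le KN_i\{ES_i^2+m_i\log^8(m_i+1)\}.$$

Since $\sum_{j\ge i}w_j\le K/N_i$, it follows that

$$\operatorname{Var}X_k\le KEX_k+K\sum_i\gamma_i^2\log^8(m_i+1)\le K(EX_k+1).$$

If $EX_k\to\infty$, then (2.7) follows from Chebyshev's inequality and Lemma 1. Otherwise $X_k$ is bounded a.s., and (2.7) again holds.

For sample means, number the errors used in the stages consecutively, so that $\bar\eta_k=\bar\varepsilon_{N_k}$. Then

$$E\sum_{k\ge2}\ \sum_{N_{k-1}<i\le N_k}(\bar\varepsilon_i-\bar\varepsilon_{N_{k-1}})^2\le\sigma^2\sum_{k\ge2}m_k(N_{k-1}^{-1}-N_k^{-1})<\infty .$$

Corollary 1 of [8] states that $\sum_1^n\bar\varepsilon_i^2/\log n\to\sigma^2$ a.s. With Minkowski's inequality this gives (2.7).

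*Step 5: the cost.* If time $n$ falls in stage $k$ or in the probe before it, then $n\sim N_k$. By Step 2, (2.6) and (2.7),

$$\beta^2C_n=(1+o(1))V_k+o(A_n)+O(1).$$

As $V_k/\log n\to\tau^2$ and $A_n=O(\log n)$, this proves (1.7). By (2.1) and the monotonicity of $\ell$,

$$(1+o(1))(A_{m_{j+1}}-A_{m_j})\le\gamma_j\ell(m_j)\le(1+o(1))(A_{m_j}-A_{m_{j-1}}).$$

Hence $\sum_{j\le k}\gamma_j\ell(m_j)\approx A_{m_k}$. Finally $A_{m_k}\approx A_n$, because $A_n/\sum_1^ni^{-1}$ is nonincreasing and $\log m_k\sim\log n$. Both assertions about $A_n$ follow.

*Step 6: the estimates.* By Skorokhod's embedding, $S_k=B(\nu_k)$ for a Wiener process $B$. The increments of $\nu_k$ are independent, with means $m_k^2E\eta_k^2$ and second moments at most $Km_k^4E\eta_k^4$. Under (2.2), Kolmogorov's criterion gives $\nu_k/N_k\to\tau^2$ a.s. For sample means, embed the individual errors and use the ordinary strong law. Since $N_{k+1}/N_k\to1$, the usual arguments give

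$$N_k^{1/2}\bar\eta_k\to_{\mathcal L}N(0,\tau^2),\qquad\limsup z_k/(2\log\log N_k)=\tau^2\quad\text{a.s.}$$

By (2.5), $d_k=o(\log\log N_k)$, and this proves (1.6). Also by (2.5), for each $\epsilon>0$,

$$d_k\le o(1)+\epsilon\sum_{j=2}^k\gamma_jz_{j-1}\prod_{i=j+1}^k(1-\gamma_i/3).$$

The sum has bounded expectation. Hence $d_k\to0$ in probability, which proves (1.5). ∎

## 3. The optimal cost for a known error distribution

Let $\mathcal D_m$ be the $\sigma$-field generated by the differences of $\varepsilon_1,\dots,\varepsilon_m$. Any two equivariant statistics differ by a function of the differences. So for every equivariant $W$ with finite variance,

$$T_m=W-E(W\mid\mathcal D_m).\tag{3.1}$$

In particular $E(T_m\mid\mathcal D_m)=0$, and $T_m$ is a.s. symmetric in its arguments.

We use two published facts, valid when $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. Port and Stone [12] proved that $v_m$ is finite for large $m$, that $mv_m\ge1/I$, and that $mv_m\to1/I$, the case $I=\infty$ included. Kagan, Yu, Barron and Madiman [7, Theorem 4] proved that $mv_m$ is nonincreasing once it is finite; we take $m_0$ large enough for this to apply. Put $\ell(m)=mv_m$ for $m\ge m_0$, and $\ell(m)=\ell(m_0)$ for $m<m_0$.

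**LEMMA 2.** (i) *The median of five i.i.d. variables with second moment $v$ has fourth moment at most $Kv^2$.*

(ii) *For $m\ge5m_0$ put $u_m=\ell(\lfloor m/5\rfloor)/m$. Then $ET_m^4\le Ku_m^2$, $u_m\le K/m$, and $\sum_{m=5m_0}^nu_m\le\Lambda_n$.*

(iii) *If $x^*$ is the point of $[w-c,w+c]$ nearest to $x$, then*

$$x^{*2}\le\min(x^2,4c^2)\,1\{|w|\le c\}+4w^4/c^2.\tag{3.2}$$

PROOF. (i) The median exceeds $t$ in absolute value with probability at most $10(v/t^2)^3$.

(ii) In (3.1), let $W$ be the median of five Pitman estimators from disjoint blocks of size $\lfloor m/5\rfloor$. Then $\|T_m\|_4\le2\|W\|_4$, and (i) applies. The bound on $u_m$ holds because $\ell$ is bounded. The five terms $u_m$ with $\lfloor m/5\rfloor=j$ add up to at most $v_j$.

(iii) If $|w|\le c$, the interval contains $0$, so $|x^*|\le\min(|x|,2c)$. Otherwise $|x^*|\le2|w|\le2w^2/c$. ∎

PROOF OF THEOREM 1. Apply Theorem 5 with $U_m=T_m$ for $m\ge m_0$, and with the first observation as the statistic for smaller $m$. Condition (2.2) follows from Lemma 2(ii), and $A_n=\Lambda_n+O(1)$. ∎

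PROOF OF THEOREM 2. By rescaling $x$ we may take $\beta=1$. Then $x_{i+1}$ is a function of the randomization and of $y_j-x_j=\varepsilon_j-\theta$, $j\le i$.

Make $\theta$ random by setting

$$\theta=\varepsilon_1-\zeta,\tag{3.3}$$

where $\zeta$ is standard normal and independent of the errors and the randomization. Given these, $\theta$ has a positive density. The joint law is therefore equivalent to the product of Lebesgue measure with the law of the errors and the randomization. By Fubini's theorem, it suffices to prove the assertion a.s. under this joint law.

Let $\mathcal G_i$ be generated by $\zeta$, $\mathcal D_i$ and the randomization. This is exactly the information available at time $i$. Write $T_i=T_i(\varepsilon_1,\dots,\varepsilon_i)$. Then $T_i-\theta$ is $\mathcal G_i$-measurable, so

$$x_{i+1}-\theta=q_i-T_i$$

for some $\mathcal G_i$-measurable $q_i$. Also $E(T_j\mid\mathcal G_j)=0$, and $T_i-T_j$ is $\mathcal G_j$-measurable for $i\le j$. Hence

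$$E(T_iT_j\mid\mathcal G_j)=E(T_j^2\mid\mathcal G_j),\qquad i\le j.\tag{3.4}$$

Fix $n$, and let all sums run over $5m_0\le i,j\le n$. Put $c_i^2=\Lambda_n^{1/2}/i$, and let $\tilde q_i$ be the point of $[-c_i,c_i]$ nearest to $q_i$. By (3.2) with $w=-T_i$,

$$C_{n+1}\ge\sum T_i^2-2\sum\tilde q_iT_i-4\sum T_i^4/c_i^2.\tag{3.5}$$

By Lemma 2(ii), the last sum has expectation $O(\Lambda_n^{1/2})$. By (3.4),

$$E\Big(\sum\tilde q_iT_i\Big)^2\le2\sum_{i\le j}c_ic_jv_j\le4\Lambda_n^{3/2}.$$

The first sum in (3.5) has expectation $\Lambda_n+O(1)$. Since $T_j^2$ is symmetric, its Hoeffding decomposition gives

$$\operatorname{Var}E(T_j^2\mid\varepsilon_1,\dots,\varepsilon_i)\le(i/j)\operatorname{Var}T_j^2 .$$

Therefore

$$\operatorname{Var}\sum T_i^2\le K\sum_{i\le j}(i/j)^{1/2}u_iu_j\le K\sum u_j\le K\Lambda_n .$$

The inequalities of Markov and Chebyshev now give $P(C_{n+1}<(1-\epsilon)\Lambda_n)=O(\Lambda_n^{-1/2})$ for each $\epsilon>0$. Lemma 1 completes the proof. ∎

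## 4. Designs for an unknown error distribution

From now on $F$ has mean zero and finite variance. Let $\phi_s$ be the $N(0,s^2)$ density, and let $f_s=F*\phi_s$. Recall that $I(s)$ increases to $I$ as $s\downarrow0$, and that $I(s)\ge1/(\sigma^2+s^2)$.

**LEMMA 3.** *Let $X$ be a random variable, and let $g$ be the density of $X+sZ$. Suppose that $Q=\int\rho^2g<\infty$, and put $\psi=\rho*\phi_s$. Then $E\psi^2(X)\le Q$, $E\psi'(X)=-\int\rho g'$, and*

$$E\sup_{|u|\le s}\psi^{(j)}(X+u)^2\le Ks^{-2j}Q,\qquad j\le3 .$$

PROOF. The first two assertions follow from Jensen's inequality and Fubini's theorem. For $|u|\le s$, the Schwarz inequality gives

$$\psi^{(j)}(x+u)^2\le(\rho^2*\phi_s)(x)\int\frac{\phi_s^{(j)}(u-y)^2}{\phi_s(y)}\,dy\le Ks^{-2j}(\rho^2*\phi_s)(x).\qquad∎$$

For a sample of large size $m$, put

$$h=\log m,\qquad m'=\lfloor m/h\rfloor,\qquad c_m=h^2m^{-1/2}.$$

Let $W$ be the median of five means of disjoint blocks, each of size $\lfloor m'/5\rfloor$, among the first $m'$ observations. By Lemma 2(i), $EW^4\le Kh^2/m^2$.

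For an equivariant statistic $H$, let $H^*$ be the point of $[W-c_m,W+c_m]$ nearest to $H$. Then $H^*$ is equivariant and satisfies (2.2). By (3.2),

$$mEH^{*2}\le mE\{\min(H^2,4c_m^2);\,|W|\le c_m\}+O(h^{-2}).\tag{4.1}$$

In particular, an event of probability $O(h^{-6})$ contributes only $O(h^{-2})$ to the right side. The constants depend only on a bound for $\sigma$.

Define $s=s_m$ and $\lambda$ by

$$ms^{3+2/p}=h^{20},\qquad\lambda=(s^2/h^3)^{1+1/p}.$$

Put $\xi_i=y_i-W$. From the second set of $m'$ observations form

$$\hat g(x)=\frac1{2m'}\sum\{\phi_s(x-\xi_i)+\phi_s(x+\xi_i)\},\qquad\hat\rho=-\frac{\hat g'}{\hat g+\lambda},\qquad\psi=\hat\rho*\phi_s .$$

From the remaining $m-2m'$ observations form

$$H=W+\sum\psi(\xi_i)\Big/\sum\psi'(\xi_i),$$

with $H=W$ if the denominator vanishes. Let $U_m=H^*$, and let $U_m$ be the sample mean for small $m$. The statistic $U_m$ is equivariant and odd, so $EU_m=0$ for symmetric $F$.

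**LEMMA 4.** *Uniformly over symmetric $F$ with a given bound on $E|\varepsilon|^p$,*

$$mEU_m^2\le\frac{1+o(1)}{I(\sqrt2\,s_m)}+O(h^{-2}).$$

PROOF. Condition on $W=w$, where $|w|\le c_m$, and put $\xi=\varepsilon-w$. The quantity $\kappa=c_m^2/s^3=h^{-16}s^{2/p}$ tends to zero faster than any power of $1/h$. We have $c_m^2/s^2\le\kappa$ and $1/(ms^2)\le\kappa$.

Let $g=\{f_s(\cdot+w)+f_s(\cdot-w)\}/2$. This is the density of $Y=\pm\xi+sZ$, with an independent fair sign. Write $\|\cdot\|$ for the norm in $L^2(g)$, and put $\rho=-g'/g$ and $J=\|\rho\|^2$. Then $J\ge1/\operatorname{Var}Y$, so $J$ is bounded away from zero.

*(a) A lower bound for $J$.* Put $I_0=I(\sqrt2s)$ and $\psi_0=(-f'_{\sqrt2s}/f_{\sqrt2s})*\phi_s$. Apply Lemma 3 to a variable $X$ with density $f_s$, and expand in $w$. The first order terms cancel in the average of $\psi_0'(X+w)$ and $\psi_0'(X-w)$. We obtain

$$\int\psi_0'g=I_0+O(\kappa I_0^{1/2}),\qquad\|\psi_0\|\le(1+o(1))I_0^{1/2}.$$

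Since $\int\psi_0'g=\int\psi_0\rho g\le\|\psi_0\|J^{1/2}$, it follows that $J\ge(1-o(1))I_0$.

*(b) Estimation of $\rho$.* Splitting the integral at $|x|=\lambda^{-1/(p+1)}$ and using the $p$th moment gives

$$\int\frac g{g+\lambda}\le K\lambda^{-1/(p+1)}=\frac{Ks^2}{h^3\lambda}.\tag{4.2}$$

Let $\rho_\lambda=-g'/(g+\lambda)$. Since $\rho(Y)=E(Z\mid Y)/s$, (4.2) implies

$$\|\rho-\rho_\lambda\|^2\le s^{-2}E\frac{\lambda Z^2}{g(Y)+\lambda}\le s^{-2}\Big\{h^2\lambda\int\frac g{g+\lambda}+E(Z^2;|Z|>h)\Big\}=O(1/h).$$

Now fix $x$. We have $E\hat g(x)=g(x)$ and $E\hat g'(x)=g'(x)$. Because $\phi_s'^2\le s^{-3}\phi_s$, we also have $\operatorname{Var}\hat g'(x)\le g(x)/(m's^3)$.

The terms averaged in $\hat g(x)$ lie in $[0,1/s]$, and $m's\lambda\ge h^{14}$ for large $m$. By Bernstein's inequality, $|\hat g-g|\le h^{-4}(g+\lambda)$ at $x$, except with probability at most $2\exp(-h^6/K)$. When this bound holds,

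$$|\hat\rho-\rho_\lambda|\le2|\hat g'-g'|/(g+\lambda)+2h^{-4}|\rho|$$

at $x$. In any case $|\hat\rho|$ and $|\rho_\lambda|$ are at most $1/(s^2\lambda)$, which is bounded by a power of $m$. Integrating over $x$ and using (4.2), we get

$$E\|\hat\rho-\rho_\lambda\|^2\le\frac K{m's\lambda h^3}+Kh^{-8}J+O(h^{-8})=O(h^{-8}J).$$

By Markov's inequality, $\|\hat\rho-\rho\|^2\le KJ/h$ except with probability $O(h^{-7})$.

*(c) The Newton step.* Condition also on the second set of observations, and assume that the last bound holds. Then $Q=\|\hat\rho\|^2$ and $D=\int\hat\rho\rho g$ both equal $(1+o(1))J$. The functions $\hat\rho^2$ and $\psi'$ are even. Hence $E\hat\rho^2(\xi+sZ)=Q$, and Lemma 3 gives $E\psi'(\xi)=D$.

With bars denoting averages over the last set of observations,

$$H=\bar\chi/\overline{\psi'},\qquad\chi=\psi(\xi)+w\psi'(\xi).$$

By Lemma 3 with $X=\xi$, $E\chi^2\le(1+o(1))Q$. Taylor's formula gives

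$$\chi=\psi(\varepsilon)-\tfrac12w^2\psi''(\varepsilon)+O\Big(|w|^3\sup_{|u|\le s}|\psi'''(\xi+u)|\Big).$$

The first two terms are bounded odd functions of $\varepsilon$, so they have mean zero. Thus $|E\chi|\le Kc_m\kappa Q^{1/2}$, and consequently $mE\bar\chi^2\le(1+o(1))Q$.

Finally, $\operatorname{Var}\overline{\psi'}\le K\kappa Q$. So $\overline{\psi'}\ge(1-1/h)D$ except with probability $O(h^2\kappa)=O(h^{-6})$. Outside the exceptional events, the conditional contribution to $mEH^2$ is at most $(1+o(1))Q/D^2=(1+o(1))/J$. The lemma follows from (a) and (4.1). ∎

PROOF OF THEOREM 3. Let $\Delta(G)$ be the infimum over $c$ of the Kolmogorov distance between the laws of $X$ and $c-X$, where $X$ has law $G$. This quantity is invariant under translation. It vanishes only if $G$ is symmetric about some point, since a sequence of values $c$ along which the distance tends to zero must be bounded.

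For a group of $m$ responses with empirical distribution $\hat F$, use $U_m$ if $\Delta(\hat F)\le m^{-1/3}$, and use the sample mean otherwise. The resulting statistic is equivariant. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $O(1/m)$ it equals $U_m$ when $F$ is symmetric and the sample mean when $F$ is not. Run the design of Section 2 with this statistic.

If $F$ is not symmetric, Theorem 5 gives (i) directly. If $F$ is symmetric, Lemma 4 and the bound $mEU_m^2\ge mv_m\ge1/I$ show that $mEU_m^2\to1/I$. For any $\epsilon>0$ and $0<a<(3/2+1/p)^{-1}$, Lemma 4 allows the choice

$$\ell(m)=(1+\epsilon)/I(m^{-a/2})+K/\log^2(m+1)$$

in Theorem 5. This proves (i). Comparison with an integral gives, for every $a>0$,

$$\sum_{m\le n}\frac1{mI(m^{-a/2})}=a^{-1}\Gamma(n^a)+O(1).\tag{4.3}$$

Therefore $\beta^2C_n\preceq(1+\epsilon)a^{-1}\Gamma(n)$ a.s. Letting $\epsilon\downarrow0$ and $a\uparrow(3/2+1/p)^{-1}$ along sequences proves (ii). ∎

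## 5. The price of not knowing the error distribution

PROOF OF THEOREM 4(i). We may assume that $E\varepsilon=0$. We shall show that, for $0<a<1<a'$,

$$\frac1{I(m^{-a'/2})}-O(h^{-2})\le mv_m\le\frac{1+o(1)}{I(m^{-a/2})}+O(h^{-2}).\tag{5.1}$$

By (4.3), this gives $\Gamma(n)/a'\preceq\Lambda_n\preceq\Gamma(n)/a$, and the assertion follows on letting $a,a'\to1$.

For the upper bound, put $s=m^{-a/2}$, $\rho=-f_s'/f_s$ and $\psi=\rho*\phi_s$. Let

$$H=W+\frac1{(m-m')I(s)}\sum_{i>m'}\psi(y_i-W).$$

The function $\Psi(u)=E\psi(\varepsilon+u)$ has $\Psi(0)=0$ and $\Psi'(0)=I(s)$. With $r=s/\sqrt2$,

$$\Psi''(u)=-\int(\rho*\phi_r)'(y+u)f_r'(y)\,dy .$$

The Schwarz inequality, Lemma 3 and (1.8) give $|\Psi''(u)|\le Ks^{-1}I(r)=m^{a/2+o(1)}$ for $|u|\le r$.

Given $W$ with $|W|\le c_m$, the mean of $H$ is therefore at most $m^{-1+a/2+o(1)}$ in absolute value. By Lemma 3, its variance is at most $(1+o(1))/\{mI(s)\}$. Since $v_m\le EH^{*2}$, (4.1) gives the upper bound in (5.1).

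For the lower bound, put $s=m^{-a'/2}$. A translation by $u$ moves $f_r^{1/2}$ by at most $|u|I(r)^{1/2}/2$ in $L^2$. The density $f_{2r}$ is a mixture of translates of $f_r$. By convexity of the squared Hellinger distance,

$$\|f_{2r}^{1/2}-f_r^{1/2}\|_2\le rI(r)^{1/2}.$$

Sum this over $r=s/2,s/4,\dots$ and use (1.8). We find that $F$ is within Hellinger distance $s^{1-o(1)}$ of $f_s$. The laws of samples of size $m$ from the two distributions thus differ in total variation by at most $m^{1/2}s^{1-o(1)}=O(h^{-6})$.

Apply $T_m^*$, where $T_m$ is the Pitman estimator for $F$, to a sample from $f_s$. Write $E_s$ for the corresponding expectation. The information bound for $f_s$ and (4.1) give

$$1/I(s)\le mE_sT_m^{*2}\le mE_s\min(T_m^2,4c_m^2)+O(h^{-2})\le mv_m+O(h^{-2}).\qquad∎$$

PROOF OF THEOREM 4(ii). We use a random density built from independent local perturbations, a familiar device in nonparametric lower bounds.

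*Step 1: the densities.* Choose a smooth, positive, symmetric density $g$ that is nonincreasing on $[0,\infty)$, such that $\log g$ has bounded first and second derivatives, and such that

$$g=g_k=c_0k^{-2}2^{-(p+1)k}\quad\text{on }B_k=[2^k,3\cdot2^{k-1}],\quad k\ge2.$$

Here $c_0$ is a normalizing constant. The density $g$ has a finite $p$th moment and finite information $I_g$. Call $B_k\cup(-B_k)$ *level $k$*; its mass is $\pi_k=2^kg_k$.

Let $b\ne0$ be smooth and supported in $(0,1)$, with $|b|\le1/2$ and $b(1-x)=-b(x)$. Put $\alpha=\int b'^2/(1+b)$. Divide $B_k$ into equal intervals of length $\delta_k$, where $\delta_k^2\sim\alpha\pi_k$. A *cell* is one such interval together with its mirror image. It has mass $\mu_k=2g_k\delta_k$. Then

$$\delta_k\asymp k^{-1}2^{-pk/2},\qquad\mu_k\asymp k^{-3}2^{-(3p/2+1)k}.\tag{5.2}$$

On each cell $\mathsf c$ place a rescaled copy $b_{\mathsf c}$ of $b$, extended to an even function. For signs $\omega=(\omega_{\mathsf c})$, put

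$$f=f_\omega=g\Big(1+\sum_{\mathsf c}\omega_{\mathsf c}b_{\mathsf c}\Big).$$

These are symmetric densities with uniformly bounded $p$th moments. Level $k$ contributes $I_k=\alpha\pi_k/\delta_k^2$ to $\int f'^2/f$, and $I_k\to1$.

*Step 2: the cost when $\omega$ is known.* We show that, uniformly in $\omega$,

$$I(s)\sim(2/p)\log_2(1/s).\tag{5.3}$$

Let $k(s)$ be the largest $k$ with $\delta_k\ge s$. By (5.2), $k(s)$ is asymptotic to the right side of (5.3).

Write $f=\tilde f+r$, where $r$ collects the perturbations on the levels above $k(s)$. Then $f_s'=\tilde f'*\phi_s+r*\phi_s'$. By the inequalities of Minkowski and Schwarz,

$$I(s)^{1/2}\le\Big(\int\frac{\tilde f'^2}f\Big)^{1/2}+\frac1s\Big(\int\frac{r^2}f\Big)^{1/2}\le\Big(I_g+\sum_{k\le k(s)}I_k\Big)^{1/2}+\frac1s\Big(\sum_{k>k(s)}\pi_k\Big)^{1/2}.$$

The last term is $O(1)$, so $I(s)\le(1+o(1))k(s)$.

Conversely, let $k\le k(s)$. Within distance one of $B_k$ we have $f\ge g_k/K$ and $|f^{(j)}|\le Kg_k\delta_k^{-j}$ for $j\le2$. Both $f$ and $f'$ are bounded on the line, and $P(s|Z|>1)$ is smaller than any power of $s$. Hence, on $B_k$,

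$$f_s\ge g_k/K,\qquad|f_s-f|\le Kg_ks/\delta_k,\qquad|f_s'-f'|\le Kg_ks/\delta_k^2 .$$

Level $k$ therefore contributes $I_k+O(s/\delta_k)$ to $I(s)$. The error terms have a bounded sum over $k\le k(s)$, which proves (5.3).

So every $f_\omega$ satisfies (1.8), and part (i) gives

$$\Lambda_n\sim p\log2\cdot\log\log n.\tag{5.4}$$

*Step 3: the information when $\omega$ is unknown.* Let the signs be independent and fair. The joint density of $\varepsilon_1,\dots,\varepsilon_n$ is then a mixture. Up to sign, its score for a common translation is

$$E\Big\{\sum_i(f_\omega'/f_\omega)(\varepsilon_i)\ \Big|\ \varepsilon_1,\dots,\varepsilon_n\Big\}.$$

Denote the second moment of this score by $\mathcal I_n$.

Suppose that $\varepsilon_i$ is the only error in the cell $\mathsf c$. The posterior probability of $\omega_{\mathsf c}$ is proportional to $1+\omega_{\mathsf c}b_{\mathsf c}(\varepsilon_i)$. The $i$th term is $\omega_{\mathsf c}b_{\mathsf c}'/(1+\omega_{\mathsf c}b_{\mathsf c})$, evaluated at $\varepsilon_i$, so its conditional mean is zero. All such terms may be deleted from the sum.

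Now condition on $\omega$ and on the cell, if any, that contains each error. The remaining terms are then independent, and by symmetry they have mean zero. An error in level $k$ shares its cell with probability at most $n\mu_k$. By Jensen's inequality and (5.2),

$$\mathcal I_n\le n\Big\{I_g+\sum_kI_k\min(1,n\mu_k)\Big\}\sim\frac{n\log_2n}{3p/2+1}.\tag{5.5}$$

Make $\theta$ random as in (3.3), and define $\mathcal G_n$ as before. Given $\mathcal D_n$, the variance of $\varepsilon_1$ is at least the reciprocal of the information in its conditional density. That information has mean $\mathcal I_n$. By Jensen's inequality, every $\mathcal G_n$-measurable $x$ satisfies

$$E(x-\theta)^2\ge1/\mathcal I_n.\tag{5.6}$$

*Step 4: from expectations to sample paths.* Put $w_i^2=1/(i\log i)$. For large $i$, apply the statistic of Lemma 4 to five disjoint blocks, each of size $\lfloor i/5\rfloor$, of the variables $x_j-y_j=\theta-\varepsilon_j$, $j\le i$. Let $\tilde\theta_i$ be the median of the five results. By Lemma 4, (5.3) and Lemma 2(i), $E(\tilde\theta_i-\theta)^4\le Kw_i^4$.

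Fix $A>0$, and project $x_{i+1}$ onto $[\tilde\theta_i-Aw_i,\tilde\theta_i+Aw_i]$. Apply (5.6) to the projected level, and then use (3.2). With sums over $i_0\le i<n$ for a large fixed $i_0$, we obtain

$$\sum1/\mathcal I_i\le E\min\Big(C_n,\,4A^2\sum w_i^2\Big)+KA^{-2}\sum w_i^2.\tag{5.7}$$

Here $\sum w_i^2\sim\log\log n$, and $K$ does not depend on $A$.

Suppose that the assertion of the theorem fails for the given design. By (5.4), for every $\omega$ and $\theta$,

$$\limsup C_n/\log\log n\le cp\log2\quad\text{a.s.}$$

As in the proof of Theorem 2, this then holds a.s. under the joint law. Divide (5.7) by $\log\log n$, and use (5.5) and Fatou's lemma for bounded variables. We get

$$(3p/2+1)\log2\le cp\log2+KA^{-2}.$$

Letting $A\to\infty$ contradicts $c<3/2+1/p$. ∎
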